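# Weighted First Order Model Counting with Optimisation Axioms: Antichains, Cuts and Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted First Order Model Counting (WFOMC) takes polynomial time in the domain size for the two-variable logic with counting, C². This remains true under an axiom such as acyclicity or connectivity. We show that it also remains true under axioms that prescribe *the optimum of a combinatorial optimisation problem* on the model. Our main theorem covers every supermodular labelling problem that satisfies a local condition, which we call one-sidedness. Its instances include the width of a Directed Acyclic Graph (DAG), the maximum number of disjoint paths and the maximum density of a subgraph. The same method handles maximum matchings in general graphs. In particular, the number of labelled DAGs of a given width and the number of labelled graphs with a perfect matching can be computed in polynomial time. We also prove two limits. Without one-sidedness the problem can be #P₁-hard, and an explicit ancestor predicate is #P₁-hard already on DAGs of width two.

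## 1 Introduction

Exact inference in Markov logic networks and related models of statistical relational learning reduces to WFOMC. Given a sentence $\Phi$ and a domain size $n$, the task is to compute

$$\mathrm{wfomc}(\Phi,n)=\sum_{\omega\models\Phi}\mathrm w(\omega).$$

A class of sentences is *domain-liftable* if this takes time polynomial in $n$ for each fixed sentence. The two-variable fragment FO² is domain-liftable [Van den Broeck, 2011; Van den Broeck et al., 2014], and so is C² with cardinality constraints [Kuželka, 2021]. With three variables the problem can be #P₁-hard [Beame et al., 2015].

Much of the later progress has come from adding an *axiom* to C². Liftable axioms include trees [van Bremen and Kuželka, 2023], linear orders [Tóth and Kuželka, 2023; Tóth et al., 2026], DAGs [Malhotra and Serafini, 2023], and connected graphs and forests [Malhotra et al., 2023]. Kuang et al. [2024] give a common framework based on graph polynomials, which adds bipartiteness, strong connectivity and the number of components. All these axioms concern order, cycles or components.

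Malhotra and Serafini [2023] count DAGs with prescribed numbers of sources and sinks, and leave constraints on ancestry open. A basic constraint of this kind concerns the *width*, the largest number of nodes of which none is an ancestor of another. By the theorem of Dilworth [1950], this is also the least number of lines of descent that cover a genealogy or a citation network. This leads to questions of a different form:

> *How many DAGs have width exactly $k$? How many graphs have a perfect matching?*

It does not help to add a predicate for the antichain or the matching. That counts each graph once for every witness, and it cannot say that no larger witness exists.

We prove that C² with cardinality constraints remains domain-liftable under any one of the following axioms, with the numerical parameter given as input:

1. $R$ is a DAG of width $k$.
2. The maximum number of vertex-disjoint paths between two sets is $k$.
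3. No subgraph exceeds a given density.
4. The maximum size of a matching is $k$.

The first three are instances of one general theorem (Theorem 3), which also contains the DAG axiom. The fourth is Theorem 5. To our knowledge, none of these four axioms was known to be liftable. We also know of no published polynomial-time algorithm for either question above, even without a sentence or weights.

The method is to cut each model at a canonical optimal solution. This writes a known total as a convolution of two unknown quantities. One unknown contains only positive powers of a formal variable and the other contains only non-positive powers, so one equation determines both.

Several ingredients are classical. Separation by degree is the idea of Wiener–Hopf factorisation. Solving for the pieces of a canonical decomposition is how Robinson [1973] counts strong digraphs. Closest to our argument, it is how Harder and Narasimhan [1975] and Reineke [2003] count semistable objects over finite fields. The decompositions that we use go back to Dilworth [1960], Dulmage and Mendelsohn [1958], and Gallai and Edmonds. Linusson et al. [2008] sort graphs by their Gallai–Edmonds decomposition for a topological purpose. The unweighted bipartite case of item 4 may well be folklore.

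## 2 Background

This section fixes notation and states the earlier results that we use.

### 2.1 Basic Notation

The domain is $[n]=\{1,\dots,n\}$. Bold letters denote vectors of non-negative integers, and $|\mathbf k|=\sum_i k_i$. Languages are relational, have arity at most two and include equality. A *cardinality constraint* compares the number $|P|$ of true ground atoms of a predicate with a bound, which may be part of the input. An *axiom* is any condition on interpretations.

Each predicate has a rational weight for its true ground atoms and another for its false ones. The weight $\mathrm w(\omega)$ is the product over all ground atoms. *Polynomial time* means polynomial in $n$ and in the bit size of the weights, for a fixed sentence.

### 2.2 Types and WFOMC

**Theorem 1** ([Van den Broeck et al., 2014; Kuželka, 2021]; see also [Kuang et al., 2025, Lemma 2.3]). *For every C² sentence $\Phi$ with cardinality constraints there is a quantifier-free $\Phi'(x,y)$, in a larger language, with the following property. For every axiom $\mathcal A$ on the original predicates, $\mathrm{wfomc}(\Phi\wedge\mathcal A,n)$ is computable in polynomial time from the values of $\mathrm{wfomc}(\forall xy.\Phi'(x,y)\wedge\mathcal A,n)$ at polynomially many choices of weights.*

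It is therefore enough to treat sentences $\forall xy.\Phi(x,y)$ with $\Phi$ quantifier-free.

A *1-type* assigns truth values to the atoms in the variable $x$. We number the 1-types $1,\dots,u$. A *2-type* $\tau$ assigns truth values to all atoms in two distinct elements $x,y$. It *extends* the 1-types that it gives to $x$ and $y$. Exchanging $x$ and $y$ gives the 2-type $\bar\tau$.

Let $w_i$ be the product of the weights of the literals of the 1-type $i$, or $0$ if $i$ violates $\Phi(x,x)$. Let $v_\tau=v_{\bar\tau}$ be the product of the weights of those literals of $\tau$ that contain both variables, or $0$ if $\tau$ violates $\Phi(x,y)\wedge\Phi(y,x)$.

An interpretation is a choice of a 1-type $i(c)$ for each element and of an extending 2-type $\tau_e$ for each pair $e=(c,d)$ with $c<d$. The product

$$\prod_c w_{i(c)}\prod_e v_{\tau_e}\tag{1}$$

equals $\mathrm w(\omega)$ on models and $0$ on all other interpretations. The *type vector* of a set lists how many of its elements have each 1-type.

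### 2.3 Counting Directed Acyclic Graphs

The axiom $Acyclic(R)$ says that the $R$-edges form a DAG. When it is present, we set $w_i=0$ for the 1-types containing $R(x,x)$, and ignore loops from then on.

Take a set whose elements have prescribed 1-types, with type vector $\mathbf k$. Let $\mathrm{dag}(\mathbf k)$ be the sum of $\prod_e v_{\tau_e}$ over the choices of 2-types whose $R$-edges form a DAG.

**Proposition 1** ([Malhotra and Serafini, 2023], with the 1-types held fixed). *We have $\mathrm{dag}(\mathbf 0)=1$, and for $\mathbf k\ne\mathbf 0$,*

$$\mathrm{dag}(\mathbf k)=\sum_{\substack{\mathbf k'+\mathbf k''=\mathbf k\\ \mathbf k'\neq\mathbf 0}}(-1)^{|\mathbf k'|+1}\prod_i\binom{k_i}{k_i'}s_{ii}^{\binom{k'_i}{2}}\prod_{i<j}s_{ij}^{k_i'k_j'}\prod_{i,j}r_{ij}^{k_i'k_j''}\;\mathrm{dag}(\mathbf k'').$$

*Here $s_{ij}$ is the sum of $v_\tau$ over the 2-types extending $(i,j)$ that have no $R$-edge, and $r_{ij}$ is the sum over those with $\neg R(y,x)$.*

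This is inclusion–exclusion over sets of sources. It holds for weights $v_\tau=v_{\bar\tau}$ in any commutative ring.

### 2.4 Supermodular Functions

A function $g$ from a finite lattice to $\mathbb Z\cup\{-\infty\}$ is *supermodular* if $g(\kappa\wedge\lambda)+g(\kappa\vee\lambda)\ge g(\kappa)+g(\lambda)$ for all $\kappa,\lambda$. The following fact is standard [Topkis, 1978].

**Proposition 2.** *A supermodular function $g\not\equiv-\infty$ has a least maximiser. An element $\lambda$ is the least maximiser if and only if $g(\lambda)$ is finite, $\lambda$ is the only maximiser of $g$ on $\{\kappa\le\lambda\}$, and $\lambda$ is a maximiser of $g$ on $\{\kappa\ge\lambda\}$.*

*Proof.* By supermodularity, the meet of two maximisers is a maximiser. So a least maximiser exists, and it clearly has the three properties.

Conversely, let $\lambda$ have these properties. For every $\kappa$,

$$g(\kappa)\le g(\kappa\wedge\lambda)+g(\kappa\vee\lambda)-g(\lambda)\le g(\kappa\wedge\lambda)\le g(\lambda).$$

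The last inequality is strict unless $\kappa\ge\lambda$. ∎

Reversing the order gives the corresponding statement for the greatest maximiser.

### 2.5 The Gallai–Edmonds Decomposition

A non-empty graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. Such a graph is connected and has odd order. We write $\mathrm{cc}(D)$ for the number of components of the induced subgraph $G[D]$.

**Theorem 2** (Gallai–Edmonds; [Lovász and Plummer, 1986, Theorem 3.2.1]). *The vertex set of a graph $G$ has exactly one partition into possibly empty sets $D,A,C$ such that:*

- *(G1) there is no edge between $D$ and $C$;*
- *(G2) the components of $G[D]$ are factor-critical, and $G[C]$ has a perfect matching;*
- *(G3) every non-empty $X\subseteq A$ has neighbours in more than $|X|$ components of $G[D]$.*

*A maximum matching misses exactly $\mathrm{cc}(D)-|A|$ vertices.*

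Uniqueness is often left implicit, so we recall the reason. Given such a partition, every matching misses at least $\mathrm{cc}(D)-|A|$ vertices of $D$. By (G3) and Hall's theorem, $A$ can be matched into distinct components while avoiding any one prescribed component. By (G2), there is then a matching that misses only $\mathrm{cc}(D)-|A|$ vertices in all, including any prescribed vertex of $D$. So $D$ is the set of vertices missed by some maximum matching, and $A$ is the set of its neighbours outside $D$.

## 3 WFOMC with Optimisation Axioms

We first define the axioms and a family of subproblems, called boxes. Proposition 3 shows that the two halves of a box depend on disjoint sets of pairs. Proposition 4 turns this into a convolution identity, and Proposition 5 solves it. We then give the algorithm, the general theorem and its instances.

Fix an integer $h\ge1$. A *labelling* is a map $\lambda:[n]\to\{0,\dots,h\}$, whose values we call *levels*. Labellings and pairs of levels are ordered coordinatewise. For a pair $e=(c,d)$, put $\lambda(e)=(\lambda(c),\lambda(d))$.

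**Definition 1** (Optimisation axioms). A *score system* $\sigma$ consists of integers $\alpha_i(p)$ and values $\beta_\tau(p,q)=\beta_{\bar\tau}(q,p)\in\mathbb Z\cup\{-\infty\}$, for all 1-types $i$, 2-types $\tau$ and levels $p,q$. The *score* of a labelling $\lambda$ in an interpretation is

$$\sum_c\alpha_{i(c)}(\lambda(c))+\sum_e\beta_{\tau_e}(\lambda(e)).$$

The axiom $Opt_\sigma=k$ says that the maximum score is $k$. The axiom $Least_\sigma(L_0,\dots,L_h)$ says that each unary predicate $L_p$ is the set of elements of level $p$ in the least labelling of maximum score.

**Definition 2** (Conditions on a score system).

- **(S1) Supermodularity.** Every $\beta_\tau$ is supermodular, with $\beta_\tau(0,0)=0$ and $\beta_\tau(h,h)$ finite.
- **(S2) One-sidedness.** For each $a\in\{0,\dots,h\}^2$, at least one of the following holds:
  - every $\beta_\tau$ that is finite at $a$ is constant on $\{b\le a\}$;
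  - every $\beta_\tau$ that is finite at $a$ is constant on $\{b\ge a\}$.
- **(S3) Compatibility with $R$.** If $\tau\models R(x,y)$ and $\beta_\tau(p,q)$ is finite, then $p=h$ or $q=0$.

These conditions can be checked by inspecting a finite table. They survive the enlargement of the language in Theorem 1, since the scores ignore the new predicates. Under (S1) the score is supermodular, so the least optimal labelling exists.

We assume (S1)–(S3) and count models of $Acyclic(R)$. For the version without the DAG axiom, delete every acyclicity requirement below. Condition (S3) is then never used.

### 3.1 Splitting at the Least Optimum

Fix the 1-type of every element. A *box* is an interval $[\mu,\nu]$ of labellings, with $\mu\le\nu$. Let $\mathcal T_e(\mu,\nu)$ be the set of 2-types $\tau$ that extend the 1-types of $e$ and have $\beta_\tau$ finite at $\mu(e)$ and $\nu(e)$. Define $\mathcal T_e(\mu,\lambda,\nu)$ in the same way for three labellings.

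**Definition 3** (Configurations). An element $c$ is *free* in $[\mu,\nu]$ if $\mu(c)=0$ and $\nu(c)=h$. A pair $e$ is *active* if both its elements are free, or if $\beta_\tau$ is non-constant on $[\mu(e),\nu(e)]$ for some $\tau\in\mathcal T_e(\mu,\nu)$.

A *configuration* of the box chooses $\tau_e\in\mathcal T_e(\mu,\nu)$ for each active pair, so that the $R$-edges among the free elements form a DAG. Its *weight* is $\prod_{e\text{ active}}v_{\tau_e}$. Its *objective* is

$$g(\lambda)=\sum_c\alpha_{i(c)}(\lambda(c))+\sum_{e\text{ active}}\beta_{\tau_e}(\lambda(e)),\qquad\lambda\in[\mu,\nu],$$

and its *gain* is $g(\nu)-g(\mu)$.

The objective is supermodular, and it is finite at $\mu$ and $\nu$. We define three Laurent polynomials by summing $\text{weight}\cdot t^{\text{gain}}$:

- $Z(\mu,\nu)$ is the sum over all configurations.
- $Z^+(\mu,\nu)$ is the sum over those in which $\nu$ is the only maximiser of $g$.
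- $Z^-(\mu,\nu)$ is the sum over those in which $\mu$ is a maximiser of $g$.

If $\mu=\nu$, no pair is active and all three equal $1$.

The polynomial $Z$ is easy to compute, because acyclicity is the only constraint that links different pairs. Let $\mathbf k$ be the type vector of the free elements. Then

$$Z(\mu,\nu)=t^{\sum_c[\alpha_{i(c)}(\nu(c))-\alpha_{i(c)}(\mu(c))]}\;\mathrm{dag}(\mathbf k)\prod_e\ \sum_{\tau\in\mathcal T_e(\mu,\nu)}v_\tau\,t^{\beta_\tau(\nu(e))-\beta_\tau(\mu(e))}.\tag{2}$$

Here $\mathrm{dag}$ uses the weights $v_\tau t^{\beta_\tau(h,h)}$, and the product is over the active pairs whose elements are not both free. Without the DAG axiom, omit $\mathrm{dag}(\mathbf k)$ and take the product over all active pairs.

A labelling $\lambda\in[\mu,\nu]$ defines two *halves*, $[\mu,\lambda]$ and $[\lambda,\nu]$.

**Proposition 3.** *Suppose that $e$ is active in one half. Then it is active in $[\mu,\nu]$ and inactive in the other half. Moreover, its set $\mathcal T_e$ for the half in which it is active equals $\mathcal T_e(\mu,\lambda,\nu)$.*

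*Proof.* Let $e$ be active in $[\mu,\lambda]$; the other case is symmetric. If both its elements are free in $[\mu,\lambda]$, then $\mu(e)=(0,0)$ and $\lambda(e)=\nu(e)=(h,h)$, and the claims follow at once.

Otherwise, put $a=\lambda(e)$. Some $\tau_0\in\mathcal T_e(\mu,\lambda)$ has $\beta_{\tau_0}$ finite at $a$ and non-constant below $a$. By (S2), every $\beta_\tau$ that is finite at $a$ is constant above $a$, and in particular finite at $\nu(e)$. Hence $\mathcal T_e(\mu,\lambda)=\mathcal T_e(\mu,\lambda,\nu)$, and $\tau_0$ shows that $e$ is active in $[\mu,\nu]$.

For the same reason, every $\tau\in\mathcal T_e(\lambda,\nu)$ has $\beta_\tau$ constant on $[a,\nu(e)]$. Since $a\neq(0,0)$, the elements of $e$ are not both free in $[\lambda,\nu]$. So $e$ is inactive there. ∎

Call a pair *neutral* if it is active in $[\mu,\nu]$ but in neither half, and put

$$F(\mu,\lambda,\nu)=\prod_{e\text{ neutral}}\ \sum_{\tau\in\mathcal T_e(\mu,\lambda,\nu)}v_\tau .$$

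**Proposition 4.** *The configurations of $[\mu,\nu]$ with least maximiser $\lambda$ correspond bijectively to the triples consisting of:*

- *a configuration counted by $Z^+(\mu,\lambda)$;*
- *a choice of $\tau_e\in\mathcal T_e(\mu,\lambda,\nu)$ for each neutral pair;*
- *a configuration counted by $Z^-(\lambda,\nu)$.*

*Weights multiply, and the two configurations have gains $g(\lambda)-g(\mu)$ and $g(\nu)-g(\lambda)$. Consequently,*

$$Z(\mu,\nu)=\sum_{\mu\le\lambda\le\nu}Z^+(\mu,\lambda)\,F(\mu,\lambda,\nu)\,Z^-(\lambda,\nu).\tag{3}$$

*Proof.* At first ignore acyclicity and optimality. The value $g(\lambda)$ is finite exactly when every active pair has $\tau_e\in\mathcal T_e(\mu,\lambda,\nu)$. By Proposition 3, such a choice consists of three independent choices: one for the lower half, one for the neutral pairs and one for the upper half.

Next consider acyclicity. Let $U$ be the set of free elements of $[\mu,\nu]$. The free elements of the lower half are $U_h=\{c\in U:\lambda(c)=h\}$, and those of the upper half are $U_0=\{c\in U:\lambda(c)=0\}$.

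By (S3), every $R$-edge $c\to d$ in $U$ has $\lambda(c)=h$ or $\lambda(d)=0$. So if a cycle in $U$ contains an element whose level is not $h$, then the next element has level $0$, and so do all later ones. Every cycle therefore lies inside $U_h$ or inside $U_0$. Thus the whole choice is acyclic exactly when both halves are.

Finally consider optimality. If a pair is inactive in a half, then $\beta_\tau$ is constant on that half for each $\tau\in\mathcal T_e(\mu,\lambda,\nu)$. So on each half, $g$ differs by a constant from the objective of that half. This gives the claim about gains. By Proposition 2, $\lambda$ is the least maximiser of $g$ exactly when it is the only maximiser in the lower half and a maximiser in the upper half.

Summing over $\lambda$ gives (3). ∎

**Proposition 5.** *Let $\mu\neq\nu$, and put*

$$Q=Z(\mu,\nu)-\sum_{\lambda\in[\mu,\nu]\setminus\{\mu,\nu\}}Z^+(\mu,\lambda)\,F(\mu,\lambda,\nu)\,Z^-(\lambda,\nu).\tag{4}$$

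*Then $Z^+(\mu,\nu)$ is the sum of the terms of $Q$ with positive exponent, and $Z^-(\mu,\nu)$ is the sum of the remaining terms.*

*Proof.* For $\lambda=\nu$ and for $\lambda=\mu$ there are no neutral pairs. These two terms of (3) are $Z^+(\mu,\nu)$ and $Z^-(\mu,\nu)$, so $Q$ is their sum. If $\nu$ is the only maximiser, the gain is positive. If $\mu$ is a maximiser, the gain is at most $0$. ∎

### 3.2 The Algorithm

Let $\bot$ and $\top$ be the constant labellings $0$ and $h$. In $[\bot,\top]$ every pair is active, and by (S1) every extending 2-type is allowed. Its configurations are therefore the acyclic interpretations with the fixed 1-types, and $g$ is the score.

The optimum is $g(\bot)=\sum_c\alpha_{i(c)}(0)$ plus the gain of the lower half at the least maximiser. By (1) and Proposition 4, summing over the models $\omega$ gives

$$\sum_\omega\mathrm w(\omega)\,t^{Opt_\sigma(\omega)}=\sum_{i(\cdot),\,\lambda}\ \Big(\prod_c w_{i(c)}t^{\alpha_{i(c)}(0)}\Big)\,Z^+(\bot,\lambda)\,F(\bot,\lambda,\top)\,\Big(Z^-(\lambda,\top)\big|_{t=1}\Big).\tag{5}$$

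Each term collects the models with 1-types $i(\cdot)$ and least optimal labelling $\lambda$. To impose $Least_\sigma$, keep only the terms in which each 1-type $i(c)$ makes $L_p(c)$ true exactly for $p=\lambda(c)$.

There are exponentially many boxes, but all our quantities are invariant under renaming elements. The *profile* of a box records, for each triple $(i,p,q)$, how many elements have $(i(c),\mu(c),\nu(c))=(i,p,q)$. The polynomials $Z$ and $Z^\pm$ depend only on the profile.

**Algorithm 1** (WFOMC-OPT).

1. Tabulate $\mathrm{dag}(\mathbf k)$ for $|\mathbf k|\le n$ by Proposition 1.
2. For each profile, in increasing order of $\sum_c(\nu(c)-\mu(c))$:
   - if $\mu=\nu$, store $Z^+=Z^-=1$;
   - otherwise compute $Q$ by (2) and (4), and store its positive part as $Z^+$ and the rest as $Z^-$.
3. Return the coefficient of $t^k$ in (5).

We now bound the running time. There are at most $(n+1)^{u(h+1)^2}$ profiles. A term of (4) or (5) depends only on how many elements have each value of $(i(c),\mu(c),\lambda(c),\nu(c))$. Each sum therefore has at most $(n+1)^{u(h+1)^3}$ groups of equal terms, and the size of a group is a product of multinomial coefficients. Both halves in (4) are strictly smaller boxes, so their values have already been stored.

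Let $M$ be the largest absolute value of a finite score. Every gain has absolute value at most $2Mn^2$. We may make the $v_\tau$ integers by multiplying them by a common denominator, which multiplies the answer by its $\binom n2$-th power. By their definitions, $Z$, $Z^\pm$, $F$ and $\mathrm{dag}$ then have integer coefficients of absolute value at most $(1+\sum_\tau|v_\tau|)^{n^2}$. So all numbers have polynomially many bits.

Together with Theorem 1, this proves our main result.

**Theorem 3.** *Let $\Phi$ be a C² sentence with cardinality constraints, and fix $h$. Given $n$, $k$ and a score system $\sigma$ satisfying (S1) and (S2), the value*

$$\mathrm{wfomc}(\Phi\wedge Opt_\sigma=k,\;n)$$

*can be computed in time polynomial in $n$ and $M$. If $\sigma$ also satisfies (S3), the same holds with $Acyclic(R)$ added. In either case one may also add $Least_\sigma(L_0,\dots,L_h)$, and $\Phi$ may use the predicates $L_p$.*

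### 3.3 Width

An *antichain* of a DAG is a set of nodes with no directed path between any two of them. For a unary predicate $P$, let $Width(R,P)$ be the largest size of an antichain contained in $P$. Taking $P$ to be the whole domain gives the width.

**Theorem 4.** *For every C² sentence $\Phi$ with cardinality constraints, $\mathrm{wfomc}(\Phi\wedge Acyclic(R)\wedge Width(R,P)=k,\;n)$ can be computed in polynomial time, with $k$ part of the input.*

*Proof.* Take $h=2$. Say that an $R$-edge $x\to y$ *permits* the levels $(p,q)$ if $p=2$ or $q=0$. Let $\beta_\tau$ be $0$ where all $R$-edges of $\tau$ permit the levels, and $-\infty$ elsewhere. Put $\alpha_i(1)=1$ if $i\models P(x)$, and let all other unary scores be $0$.

Condition (S3) holds by construction. The permitted set contains $(0,0)$ and $(2,2)$ and is closed under meets and joins. The same is true of an intersection of such sets, which gives (S1). Up to exchanging coordinates, there are three cases for (S2):

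- $a=(p,0)$. An edge $x\to y$ permits every point below $a$. An edge $y\to x$ permits $a$ only if $a=(0,0)$. So the first alternative holds.
- $a=(2,q)$ with $q\ge1$. An edge $x\to y$ permits every point above $a$. An edge $y\to x$ permits $a$ only if $a=(2,2)$. So the second alternative holds.
- $a=(1,1)$. No edge permits $a$, and $\beta_\tau\equiv0$ if $\tau$ has no edge.

In a labelling of finite score, every proper descendant of a node of level $1$ has level $0$. So the nodes of level $1$ form an antichain. Conversely, given an antichain, assign level $1$ to its nodes, level $2$ to their proper ancestors and level $0$ to all other nodes. Every edge permits these levels.

Hence $Opt_\sigma=Width(R,P)$, and Theorem 3 applies. ∎

**Example 1.** For unweighted DAGs, the algorithm becomes an explicit recurrence. Suppose that $s$, $m$ and $r$ elements of a box have the level ranges $[1,2]$, $[0,2]$ and $[0,1]$ respectively. The other elements lie in no active pair, and the gain is always $r-s$. Let $a_m$ be the number of DAGs on $m$ nodes, and write $z^\pm(s,m,r)$ for $Z^\pm$ at $t=1$. Equation (3) reads

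$$a_m2^{sm+mr+sr}=\sum\binom s{s'}\binom r{r'}\binom m{m_0,m_1,m_2}2^{(s'+m_2)(m_0+r')}\,z^+(s',m_2,m_1+r-r')\,z^-(s-s'+m_1,m_0,r').$$

The sum is over $s'\le s$, $r'\le r$ and $m_0+m_1+m_2=m$. We have $z^\pm(0,0,0)=1$. For all other arguments, $z^+$ vanishes when $r\le s$ and $z^-$ vanishes when $r>s$. The number of DAGs on $[n]$ of width $k$ is

$$\sum_{m_0+m_2=n-k}\binom n{m_0,k,m_2}2^{m_0m_2}\,z^+(0,m_2,k)\,z^-(k,m_0,0).$$

Some small values follow. The totals are the known numbers of labelled DAGs.

| $n$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | total |
|---|---|---|---|---|---|---|
| 3 | 12 | 12 | 1 | | | 25 |
| 4 | 192 | 306 | 44 | 1 | | 543 |
| 5 | 7680 | 18000 | 3470 | 130 | 1 | 29281 |

### 3.4 Cuts, Density and Closures

The *graph of* a binary predicate $E$ joins distinct elements $c,d$ when $E(c,d)$ or $E(d,c)$ holds.

**Corollary 1.** *C² with cardinality constraints is domain-liftable with any one of the following axioms, where the numerical parameters are inputs written in unary.*

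1. *The maximum number of vertex-disjoint directed $E$-paths from $S$ to $T$ is $k$, for unary predicates $S$ and $T$.*
2. *In the graph of $E$, every set $X$ spans at most $(r/s)|X|$ edges, for integers $r\ge0$ and $s\ge1$.*
3. *$R$ is a DAG, and the maximum value of a set closed under taking ancestors is $k$. Here each element has an integer value determined by its 1-type.*

*Proof.* (1) Take $h=2$. Let an $E$-edge $x\to y$ forbid only the levels $(2,0)$, and let $\beta_\tau$ be $-\infty$ at forbidden points and $0$ elsewhere. Give score $-1$ to level $1$, score $-2$ to level $0$ on $S$ and score $-2$ to level $2$ on $T$. All other unary scores are $0$.

Removing $(2,0)$, $(0,2)$ or both from $\{0,1,2\}^2$ leaves a sublattice, so (S1) holds. For (S2), if $a$ has no coordinate $2$, nothing below it is forbidden. If it has no coordinate $0$, nothing above it is forbidden. If $a=(2,0)$, a 2-type that is finite at $a$ can forbid only $(0,2)$, which is not below $a$. The case $(0,2)$ is symmetric.

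Moving an element to level $1$ is never forbidden. So an optimal labelling has no element of $S$ at level $0$ and no element of $T$ at level $2$. Its elements of level $1$ therefore meet every path from $S$ to $T$.

Conversely, suppose that $X$ meets every such path. Give level $1$ to $X$, level $2$ to the elements reachable from $S$ by a path avoiding $X$, and level $0$ to the rest. This labelling has score $-|X|$. By Menger's theorem, $-Opt_\sigma$ is the maximum number of disjoint paths.

(2) and (3) Take $h=1$, so that a labelling is a set $X$. Suppose that $\beta_\tau(0,0)=0$, that $\beta_\tau(1,1)\ge0$, and that the other two values lie in $\{0,-\infty\}$. Then (S1) holds. So does (S2), with the second alternative at $(1,1)$ and the first elsewhere.

For (2), give $-r$ to each element of $X$ and $s$ to each edge inside $X$. The axiom is then $Opt_\sigma=0$. For (3), give each element of $X$ its value, and let an $R$-edge $x\to y$ forbid $(0,1)$. Then (S3) holds as well. ∎

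## 4 WFOMC with the Matching Axiom

The axiom $Matching(E)=k$ says that a maximum matching in the graph of $E$ has $k$ edges. We use Theorem 2 and separate unknowns twice. Proposition 6 separates them by degree, as before, and Proposition 7 separates them by parity.

Fix the 1-type of every element. For a pair $e$, let $y_e$ be the sum of $v_\tau$ over the extending 2-types that have an $E$-edge, and let $z_e$ be the sum over the others. The *weight* of a graph is the product of $y_e$ over its edges and $z_e$ over its non-edges.

For disjoint sets $X,Y$, let $z(X,Y)$ and $f(X,Y)$ be the products of $z_e$ and of $y_e+z_e$ over the pairs between $X$ and $Y$. Let $f(X)$ be the product of $y_e+z_e$ over the pairs inside $X$.

Let $\mathrm{pm}(X)$ be the total weight of the graphs on $X$ with a perfect matching, so that $\mathrm{pm}(\emptyset)=1$. Let $\mathrm{fc}(X)$ be the total weight of the factor-critical graphs on $X$.

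Let $K(D)$ be the sum of $\text{weight}\cdot t^{-\mathrm{cc}(D)}$ over the graphs on $D$ whose components are factor-critical. Then $K(\emptyset)=1$. Choosing the component of a fixed element $d\in D$ gives

$$K(D)=t^{-1}\sum_{Y:\ d\in Y\subseteq D}\mathrm{fc}(Y)\,z(Y,D\setminus Y)\,K(D\setminus Y).\tag{6}$$

**Definition 4.** Let $A$ and $D$ be disjoint. An *$(A,D)$-graph* consists of a graph on $D$ with factor-critical components, together with any set of edges between $A$ and $D$. Its weight is taken over the pairs inside $D$ and between $A$ and $D$. Its *gain* is $|A|-\mathrm{cc}(D)$.

A pair $(X,Y)$ is *closed* if $X\subseteq A$ and $Y$ is a union of components of $D$ containing all neighbours of $X$. Put $g(X,Y)=|X|-\mathrm{cc}(Y)$.

The closed pairs form a lattice under union and intersection, and $g$ satisfies the supermodular inequality with equality. We again sum $\text{weight}\cdot t^{\text{gain}}$ over three families:

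- $H(A,D)$ is the sum over all $(A,D)$-graphs. Thus $H(A,D)=t^{|A|}f(A,D)K(D)$.
- $H^+(A,D)$ is the sum over those in which $(A,D)$ is a maximiser of $g$.
- $H^-(A,D)$ is the sum over those in which $(\emptyset,\emptyset)$ is the only maximiser.

The last condition says that $|X|<\mathrm{cc}(Y)$ for every closed pair other than $(\emptyset,\emptyset)$. This is exactly (G3).

**Proposition 6.** *We have*

$$H(A,D)=\sum_{X\subseteq A,\ Y\subseteq D}H^+(X,Y)\;z(X\cup Y,D\setminus Y)\;f(A\setminus X,Y)\;H^-(A\setminus X,D\setminus Y).\tag{7}$$

*This identity determines $H^\pm(A,D)$ recursively from the values of $\mathrm{fc}$ on subsets of $D$.*

*Proof.* Sort the $(A,D)$-graphs by their greatest maximiser $(X,Y)$. A pair $(X,Y)$ is closed exactly when there is no edge between $X\cup Y$ and $D\setminus Y$. In that case the graph consists of an $(X,Y)$-graph, an $(A\setminus X,D\setminus Y)$-graph and arbitrary edges between $A\setminus X$ and $Y$. The gains add.

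The closed pairs below $(X,Y)$ are the closed pairs of the first graph. Those above it are the pairs $(X\cup X',Y\cup Y')$ with $(X',Y')$ closed in the second graph, and their value is $g(X,Y)+g(X',Y')$. Apply Proposition 2 with the order reversed. It shows that $(X,Y)$ is the greatest maximiser exactly when the first graph is counted by $H^+$ and the second by $H^-$. This proves (7).

We have $H^\pm(\emptyset,\emptyset)=1$. For any other argument, the terms $(X,Y)=(A,D)$ and $(X,Y)=(\emptyset,\emptyset)$ of (7) are $H^+(A,D)$ and $H^-(A,D)$. All other terms involve smaller arguments, so (7) determines the sum of these two. The first has only non-negative exponents and the second has only negative exponents, so both are determined. ∎

Let $V$ be a subset of the domain. By Theorem 2, the graphs on $V$ with Gallai–Edmonds partition $(D,A,C)$ contribute

$$W(D,A,C)=H^-(A,D)\,f(A)\,f(A,C)\,z(D,C)\,\mathrm{pm}(C),\tag{8}$$

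where a graph with matching number $k$ is counted with the factor $t^{2k-|V|}$.

**Proposition 7.** *For non-empty $V$, the values $\mathrm{pm}(V)$ and $\mathrm{fc}(V)$ are determined by the values of $\mathrm{pm}$ and $\mathrm{fc}$ on proper subsets of $V$, through the identity*

$$f(V)=\sum_{D\uplus A\uplus C=V}W(D,A,C)\big|_{t=1}.\tag{9}$$

*Proof.* Both sides of (9) are the total weight of all graphs on $V$. By Proposition 6, every term with $D\ne V$ and $C\neq V$ is determined by values on proper subsets.

The term $C=V$ is $\mathrm{pm}(V)$. The term $D=V$ is $H^-(\emptyset,V)=K(V)$ at $t=1$, since (G3) is vacuous when $A=\emptyset$. By (6), this is $\mathrm{fc}(V)$ plus terms determined by proper subsets.

So (9) determines $\mathrm{pm}(V)+\mathrm{fc}(V)$. If $|V|$ is odd, then $\mathrm{pm}(V)=0$. If $|V|$ is even, then $\mathrm{fc}(V)=0$. ∎

Every quantity in (6)–(9) depends only on the type vectors of its arguments. We tabulate these quantities in increasing order of $|V|$. In each sum we group the terms by the type vectors of the parts, which leaves polynomially many groups with multinomial multiplicities. All exponents lie in $[-n,n]$, and the coefficients are bounded as in Section 3.2.

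The required count is the coefficient of $t^{2k-n}$ in

$$\sum_{i(\cdot)}\ \prod_c w_{i(c)}\sum_{D\uplus A\uplus C=[n]}W(D,A,C),$$

whose terms we group in the same way. As in (5), we may keep only the terms in which the partition agrees with three given unary predicates. With Theorem 1, we obtain the following.

**Theorem 5.** *For every C² sentence $\Phi$ with cardinality constraints, $\mathrm{wfomc}(\Phi\wedge Matching(E)=k,\;n)$ can be computed in polynomial time, with $k$ part of the input. This remains true if three unary predicates of $\Phi$ are required to name the Gallai–Edmonds partition.*

**Example 2.** Take one 1-type and $y_e=z_e=1$. The recurrence gives $1$, $1$ and $233$ factor-critical graphs on $1$, $3$ and $5$ vertices. It gives $1$, $37$ and $24823$ graphs with a perfect matching on $2$, $4$ and $6$ vertices.

Edge counts, sources, sinks, fixed degrees and a bipartition are all expressible in C² with cardinality constraints. Theorems 4 and 5 therefore give the following.

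**Corollary 2.** *The following can be computed in time polynomial in $n$:*

- *the number of labelled DAGs on $n$ nodes with given width and given numbers of edges, sources and sinks;*
- *the number of labelled graphs on $n$ vertices with given matching number and number of edges, also among $d$-regular graphs for fixed $d$;*
- *the probability that $G(n,p)$ has a perfect matching, for rational $p$;*
- *the number of $n\times n$ zero-one matrices with non-zero permanent.*

## 5 Limits of Liftability

We show that (S2) cannot simply be dropped from Theorem 3. We also show that Theorem 4 does not extend to sentences that mention the ancestor relation itself. Hardness is under polynomial-time Turing reductions, which may choose the weights and the cardinality bounds.

On a domain of size $n^2$, the axiom $Grid(Hor,Ver)$ says that $Hor$ and $Ver$ are the horizontal and vertical successor relations of an $n\times n$ grid.

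**Theorem 6** ([Kuang et al., 2025, Lemma 3.3 and Theorem 3.5]). *There is an FO² sentence whose WFOMC under the grid axiom is #P₁-hard. There is also an FO² sentence whose WFOMC under two linear order axioms is #P₁-hard.*

Let $Ancestor(R,T)$ say that $R$ is a DAG and that $T$ is its transitive closure.

**Theorem 7.** *Each of the following is #P₁-hard for some C² sentence $\Phi$ with cardinality constraints.*

1. *$\mathrm{wfomc}(\Phi\wedge Opt_\sigma=0,\;n)$, where $\sigma$ satisfies (S1), with $h=2$ and $M\le n$.*
2. *$\mathrm{wfomc}(\Phi\wedge Ancestor(R,T),\;n)$, where every model has width at most $2$.*

The proof is in the Appendix.

## Conclusion

The optimum of a one-sided supermodular labelling problem, and the size of a maximum matching, can each be constrained in C² without losing domain-liftability. For the question about ancestry raised by Malhotra and Serafini, the answer has two parts. Constraints on antichains and on ancestor-closed sets are liftable, while an ancestor predicate is hard at width two.

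We have not classified all score systems. One-sidedness is sufficient, but we do not claim that every system without it is hard.

## Appendix

### Proof of Theorem 7(1)

Let $\Psi$ be the sentence of Theorem 6 with two reflexive linear orders $O_1,O_2$. Let $\Phi$ be the conjunction of $\Psi$ with the following requirements for $j=1,2$:

- $O_j$ is reflexive, and for $x\ne y$ exactly one of $O_j(x,y)$ and $O_j(y,x)$ holds;
- $B_j(x,y)\to O_j(x,y)\wedge x\neq y$;
- $E_j(x,y)\leftrightarrow O_j(x,y)\vee B_j(y,x)$;
- the unary predicate $S_j$ holds for exactly one element, the *root* $s_j$.

True atoms of $B_j$ have weight $-1$, and all other new weights are $1$.

*The score system.* An $E_1$-edge $x\to y$ requires that $\lambda(x)\ge1$ implies $\lambda(y)\ge1$. An $E_2$-edge $x\to y$ requires that $\lambda(x)\le1$ implies $\lambda(y)\le1$. Pair scores are $0$ when these requirements hold and $-\infty$ otherwise. Each requirement defines a sublattice containing $(0,0)$ and $(2,2)$, so (S1) holds.

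Level $1$ scores $0$. Levels $0$ and $2$ score $1$, except that $s_1$ scores $-n$ at level $0$ and $s_2$ scores $-n$ at level $2$. The constant labelling $1$ has score $0$.

If some elements are not $E_1$-reachable from $s_1$, moving all of them to level $0$ gives a positive score. The same holds for $E_2$, $s_2$ and level $2$. Conversely, a positive score requires $\lambda(s_1)\ge1$ and $\lambda(s_2)\le1$. If both roots reach every element, this forces $\lambda\equiv1$, which has score $0$. So $Opt_\sigma=0$ exactly when each $s_j$ reaches every element along $E_j$.

*The cancellation.* Fix $j$ and $O_j$, and drop the index. We claim that

$$\sum_{B,\,s}(-1)^{|B|}\,[\,s\text{ reaches every element}\,]=(-1)^{n-1}\,[\,O\text{ is a linear order}\,].$$

Call a set *closed* if no $E$-edge leaves it. Every two elements are joined by an $E$-edge in some direction, so the closed sets are nested. The root reaches every element exactly when no proper closed set contains it. Hence the indicator on the left is the sum of $(-1)^{m-1}$ over all chains $s\in X_1\subsetneq\dots\subsetneq X_m=[n]$ of closed sets.

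Exchange the sums and fix the chain. It divides the domain into $m$ ordered blocks. Its sets are closed exactly when $O$ points from later blocks to earlier ones and $B$ contains no pair from different blocks.

A pair inside a block may or may not belong to $B$, and so contributes the factor $1-1=0$. Only chains with $n$ singleton blocks survive. There is exactly one such chain and root if $O$ is a linear order, and none otherwise. This proves the claim.

The signs for $j=1,2$ cancel. So $\mathrm{wfomc}(\Phi\wedge Opt_\sigma=0,n)$ equals the WFOMC of $\Psi$ under the two linear order axioms. ∎

### Proof of Theorem 7(2)

We express the grid axiom on $n^2$ elements, for $n\ge2$. All new weights are $1$. Require $R\leftrightarrow T$, so that $T$ is a strict partial order, written $<$. Put $N_1=n\lceil n/2\rceil$ and $N_2=n\lfloor n/2\rfloor$. The following conditions are expressible in C² with cardinality constraints.

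1. A unary predicate holds for $N_1$ elements. These form a chain $a_1<\dots<a_{N_1}$, and the other elements form a chain $b_1<\dots<b_{N_2}$. The predicate $Top$ is the initial segment of size $n$ of the first chain.
2. $Ver$ is contained in $<$ and joins elements of different chains. Each element has at most one $Ver$-successor. Elements of $Top$ have no $Ver$-predecessor, and all other elements have exactly one.
3. $|T|=\binom{N_1}2+\binom{N_2}2+\binom{N_2+1}2+\binom{N_1-n+1}2$.
4. $Succ$ is contained in $<$ and joins elements of the same chain. Each element that is not last in its chain has exactly one $Succ$-successor, and each element has at most one $Succ$-predecessor.
5. Within $Top$, the predicate $Left$ holds exactly for $a_1$. It has the same truth value at both ends of each $Ver$-edge. Finally, $Hor(x,y)\leftrightarrow Succ(x,y)\wedge\neg Left(y)$.

By condition 1, the width is at most $2$. By downward induction, condition 4 makes $Succ$ the successor relation of each chain. This device is taken from Tóth and Kuželka [2023] and Kuang et al. [2025].

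If $Ver(x,y)$ holds, then $x$ lies below $y$ and below all later elements of the chain of $y$. Let $y$ range over $b_1,\dots,b_{N_2}$ and $a_{n+1},\dots,a_{N_1}$. The corresponding elements $x$ are distinct, so we obtain $\binom{N_2+1}2+\binom{N_1-n+1}2$ distinct comparable pairs between the chains. By condition 3 there are no others.

Hence the $Ver$-successor of $x$ is the least element above $x$ in the other chain, and it is absent exactly when there is no such element. By transitivity, on each chain $Ver$ is defined on an initial segment and is non-decreasing. It is injective and has the image prescribed by condition 2. So it consists exactly of the edges $a_j\to b_j$ for $j\le N_2$ and $b_j\to a_{j+n}$ for $j\le N_1-n$.

Cut each chain into consecutive segments of length $n$. Use the segments of the first chain as the odd rows, and those of the second as the even rows. Then $Ver$ is the vertical successor, $Left$ is the first column and $Hor$ is the horizontal successor.

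Conversely, every grid has exactly one expansion satisfying conditions 1–5. The chains are read off from its rows. Between them, $a_i<b_j$ holds exactly when $i\le j$, and $b_j<a_i$ holds exactly when $j+n\le i$. This relation is irreflexive and transitive.

So these conditions, together with $Ancestor(R,T)$, replace the grid axiom without changing the count. Theorem 6 gives the result. ∎
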